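\documentclass[12pt,letterpaper]{article}
\usepackage{geometry,amsmath,amssymb,mathrsfs,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\title{Stable and Gaussian--Landau Limit Laws for Weighted Statistics
of the Tail Empirical Copula Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine the limit law, under independence, of the Cram\'er--von Mises statistic of the empirical copula process on a pavement $[0,k_n/n]^d$ with weight $\prod_j u_j^{2\nu_j}$. We cover all exponents for which the statistic is finite, provided the expected number of points in the pavement tends to infinity. Six regimes occur, according to the smallest exponent and its multiplicity. For the dilation invariant weight in the plane, the limit is the convolution of a normal law and a Landau law. We also find the exact asymptotic size of the bivariate test with $\nu_j>-1/2$ when independence is assumed only on the pavement. The size is the nominal one if and only if $k_n/n^{2/3}\to\infty$, and it exceeds $3/4$ if $k_n/n^{2/3}\to0$.\\
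\noindent{\small{\bf AMS Subject Classifications}: Primary 60F05; secondary 60E07; 62G10; 62G20; 62H15.}\\
\noindent{\small{\bf Keywords}: Empirical copula processes; Weighted Cram\'er--von Mises statistics; Stable laws; Tests of tail independence.}
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent copies of a random vector in $\mathbb{R}^d$, $d\ge2$, with continuous margins $F_1,\dots,F_d$ and copula $\mathbb{C}$. Put $U_{ij}=F_j(X_{ij})$, and let $R_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\dots,X_{nj}$. We write $U_i$ and $R_i$ for the corresponding vectors, and $|u|$ for the product of the coordinates of a vector $u$. Inequalities, minima and maxima of vectors are taken coordinatewise. The empirical copula is
\[
\mathbb{C}_n(u):=\frac1n\sum_{i=1}^n\ind\{R_i\le nu\},\qquad u\in[0,1]^d .
\]
Its distance from independence on the pavement $[0,k_n/n]^d$ is measured by
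\begin{equation}\label{Omega}
\Omega_n:=n\int_{[0,k_n/n]^d}\{\mathbb{C}_n(u)-|u|\}^2\prod_{j=1}^d u_j^{2\nu_j}\,du .
\end{equation}
Since $\mathbb{C}_n(u)=0$ as soon as some $u_j<1/n$, this integral is finite if and only if $\nu_j>-3/2$ for every $j$.

Weighted versions of the test of \citet{BKR} go back to \citet{deWet}. For $k_n=n$ and $\nu_j>-1/2$, the statistic (\ref{Omega}) was studied by \citet{DPY}; see also \citet{Deh}. \citet{BZ} introduced the version on pavements as a test of tail independence, and considered it for $d=2$, $\nu_j>-1/2$ and $\lim k_n/n>0$. General weights appear in \citet{Med}. Building on \citet{BBV}, \citet{BS} reached weights that behave near the origin like $(\min_j u_j)^{-\beta}$ with $\beta<2$, for the empirical beta copula. In their simulations the power against a $t$ copula grows with $\beta$ up to the largest value tried. In all these works the limit is the integral of a squared Gaussian process.

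What is the null distribution of $\Omega_n$ for the remaining exponents? These put the most weight on the tail, and they include a distinguished case. When all $\nu_j=-1$, $\Omega_n$ integrates the Pearson term $n\{\mathbb{C}_n(u)-|u|\}^2/|u|$ against the Haar measure $du/|u|$, so that all scales and shapes of the corner cell count equally.

The closest results that we know concern the uniform empirical process. In dimension one, its weighted $L_p$ norms have limits that are Gaussian integrals, normal laws or Poisson integrals \citep{CH88,CH93}. Weighted suprema in the plane are treated by \citet{CH90}, and the standardized supremum in higher dimensions by \citet{Ein}.

We answer the question for all admissible exponents, under the following conditions.
\begin{description}
\item[(H.1)] $0<k_n\le n$;
\item[(H.2)] $t_n:=k_n/n\to\gamma\in[0,1]$;
\item[(H.3)] $\lambda_n:=nt_n^d\to\infty$.
\end{description}
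Here $\lambda_n$ is the expected number of the $U_i$ in the pavement under independence. We put $L_n:=\log\lambda_n$, and usually drop the index $n$ from $k_n,t_n,\lambda_n,L_n$.

Besides analogues of the three univariate regimes, there are three regimes involving stable laws, which to our knowledge are new. For instance, when $d=2$ and $\nu_1=\nu_2=-1$,
\begin{equation}\label{headline}
\frac{\Omega_n-\frac12L^2-L\log L}{L}\ \Rightarrow\ \mathcal{S}_1+2\mathcal{N}-2-2\gamma ,
\end{equation}
where $\mathcal{N}$ is standard normal and $\mathcal{S}_1$ is an independent, totally skewed $1$-stable (Landau) variable.

The classification is stated and proved in \S\ref{main}. In \S\ref{general} we extend it to copulas that are independent only on a slightly larger pavement. The null hypothesis of \citet{BZ} asks for independence on $[0,k_n/n]^2$ and no further. In \S\ref{size} we compute the asymptotic size of their test under exactly that hypothesis.

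\section{Behavior of the weighted statistic on pavements}

\subsection{Limit Processes}

Put $I:=(0,1]^d$ and $\theta_j:=2\nu_j+2$, and number the coordinates so that
\[
-1<\theta:=\theta_1=\dots=\theta_r<\theta_{r+1}\le\dots\le\theta_d .
\]
Thus $\theta=0$ means that $\min_j\nu_j=-1$, and $r$ is the multiplicity of the smallest exponent. We use the measures
\[
\mu(dx):=\prod_j x_j^{\theta_j-1}dx_j,\qquad \mu_0(dx):=\prod_j x_j^{\theta_j-\theta-1}dx_j\qquad\text{on } I.
\]
The function
\[
\psi(u):=1-\sum_j\prod_{l\ne j}u_l+(d-1)|u|
\]
is the probability that a uniform vector exceeds $u$ in at least two coordinates, so $0\le\psi\le1$. For $0\le s\le1$ and $x,y\in I$, set
\[
\rho(x,y):=\left(\frac{|x\wedge y|}{|x\vee y|}\right)^{1/2},\qquad K_s(x,y):=\rho(x,y)\,\psi(s(x\vee y)).
\]
Let $\mathbb{Z}_\gamma$ be the centered Gaussian process on $I$ with covariance $K_\gamma$. The process $|x|^{1/2}\mathbb{Z}_0(x)$ is a Brownian sheet. If $d=2$ and $\gamma>0$, then $\gamma|x|^{1/2}\mathbb{Z}_\gamma(x)$ is a tied-down Brownian bridge evaluated at $\gamma x$.

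Let $\Pi_0$ be a Poisson process of unit intensity on $[0,\infty)\times[0,\infty)^{d-1}$. For $\gamma>0$, let $\Pi_\gamma$ consist of the points $(i\gamma^{d-1},V_i/\gamma)$, $i\ge1$, where the $V_i$ are independent and uniform on $[0,1]^{d-1}$. We write $\Pi_\gamma(z,y)$ for the number of points below $(z,y)$.

Finally, define stable variables $\mathcal{S}_\alpha$ by
\begin{align*}
\E e^{-s\mathcal{S}_\alpha}&=\exp\{-\Gamma(1-\alpha)s^\alpha\},\qquad 0<\alpha<1,\\
\E e^{is\mathcal{S}_1}&=\exp\int_0^\infty\left(e^{isy}-1-isy\ind\{y\le1\}\right)\frac{dy}{y^2}.
\end{align*}
The law of $\mathcal{S}_1$ is a translate of the Landau distribution. Throughout, $\mathcal{N}$ is standard normal and independent of $\mathcal{S}_1$.

\subsection{Asymptotic Theory}\label{main}

In this subsection $\mathbb{C}(u)=|u|$, so the $U_i$ are uniform on $[0,1]^d$. For $x\in I$, let
\[
m(x):=\lambda|x|,\qquad M(x):=\#\{i:R_i\le kx\},\qquad N(x):=\#\{i:U_i\le tx\},
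\]
and $Z:=(M-m)/\sqrt m$. The substitution $u=tx$ gives
\begin{equation}\label{T}
T_n:=t^{-(\theta_1+\dots+\theta_d)}\,\Omega_n=\int_I Z^2\,d\mu,\qquad
\lambda^\theta T_n=\int_I Z^2m^\theta\,d\mu_0 .
\end{equation}
Subtracting from $\ind_{[0,u]}$ its orthogonal projection on the sums of functions of one coordinate, we obtain
\[
g_u(y):=\ind\{y\le u\}-|u|-\sum_j\frac{|u|}{u_j}\left(\ind\{y_j\le u_j\}-u_j\right).
\]
Using $|u||v|=|u\wedge v||u\vee v|$, one finds $\E g_u(U_1)g_v(U_1)=|u\wedge v|\,\psi(u\vee v)$. Hence
\[
\widetilde Z(x):=m(x)^{-1/2}\sum_i g_{tx}(U_i)
\]
is centered with covariance $K_t$. Separating the diagonal terms of its square yields
\begin{equation}\label{square}
\widetilde Z(x)^2=\frac{N(x)}{m(x)}+Y(x)-\{1-\psi(tx)\}+\mathcal{E}(x),
\end{equation}
where, with $e_u:=g_u^2-\ind_{[0,u]}$,
\[
Y(x):=\frac1{m(x)}\sum_{i\ne l}g_{tx}(U_i)g_{tx}(U_l),\qquad
\mathcal{E}(x):=\frac1{m(x)}\sum_i\{e_{tx}(U_i)-\E e_{tx}(U_i)\}.
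\]
Two classical results will handle the first two terms of (\ref{square}). The first is a special case of the convergence criterion for null arrays \citep[\S25]{GK}. The second is Proposition 3.2 of \citet{dJ}, for identically distributed variables.

\step{Fact 1.} Let $0<\alpha\le1$, and let $\zeta_{n1},\dots,\zeta_{nn}$ be nonnegative and i.i.d. Suppose that, for all $y>0$ and $p>\alpha$,
\[
n\PP(\zeta_{n1}>y)\to y^{-\alpha},\qquad n\E[\zeta_{n1}^p;\zeta_{n1}\le y]\to\frac{\alpha}{p-\alpha}\,y^{p-\alpha}.
\]
Then $\sum_i\zeta_{ni}\Rightarrow\mathcal{S}_\alpha$ if $\alpha<1$, and $\sum_i\zeta_{ni}-n\E[\zeta_{n1};\zeta_{n1}\le1]\Rightarrow\mathcal{S}_1$ if $\alpha=1$.

\step{Fact 2.} Let $h=h_n$ be a symmetric kernel with $\E h(u,U_1)=0$ for all $u$. Put $h_{il}=h(U_i,U_l)$ and $s_n^2=\E h_{12}^2>0$. If
\[
n^{-2}\E h_{12}^4+n^{-1}\E h_{12}^2h_{13}^2+\E h_{12}h_{23}h_{34}h_{41}=o(s_n^4),
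\]
then $(\sqrt2\,ns_n)^{-1}\sum_{i\ne l}h_{il}\Rightarrow\mathcal{N}$.

\medskip
We now list the constants; empty products equal $1$. When $\theta\le0$, set
\[
\alpha:=\frac1{1-\theta}\in(\tfrac12,1],\qquad w_j(y):=\int_y^1x^{2\nu_j}dx,
\]
\[
\kappa:=\frac{\alpha^{r\alpha}}{(r-1)!}\prod_{j>r}\int_0^1w_j(y)^\alpha dy,\qquad A_n:=(\kappa L^{r-1})^{1/\alpha}.
\]
The constant $\kappa$ is finite because, for some $\delta_0>0$ and $C<\infty$,
\begin{equation}\label{wbound}
w_j(y)=\alpha(y^{-1/\alpha}-1)\quad(j\le r),\qquad w_j(y)\le Cy^{\delta_0-1/\alpha}\quad(j>r).
\end{equation}
When $\theta=0$, set also
\[
c:=\prod_{j>r}\frac1{\theta_j},\qquad q:=\prod_{j>r}\frac{\theta_j}{1+\theta_j},\qquad
v_p:=\prod_{j>r}\frac{2}{(1+\theta_j)(2\theta_j+p)},
\]
\[
b_n:=\frac Lr+\log A_n-r-\sum_{j>r}\theta_j\int_0^1w_j(y)\log w_j(y)\,dy .
\]
In this case $A_n=cL^{r-1}/(r-1)!$ and $v_0=c^2q$.

\begin{theorem}\label{thm}
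Assume {\rm(H.1)--(H.3)}, $\mathbb{C}(u)=|u|$, and $\nu_j>-3/2$ for all $j$.
\begin{description}
\item[(i)] If $\theta>0$, then $T_n\Rightarrow\mathcal{T}_\gamma:=\int_I\mathbb{Z}_\gamma^2\,d\mu$.
\item[(ii)] If $\theta=0$ and $r=1$, then
\[
\frac{T_n-c(1-qt^{d-1})L}{\sqrt L}\Rightarrow 2\left(v_0-2\gamma^{d-1}v_1+\gamma^{2d-2}v_2\right)^{1/2}\mathcal{N}.
\]
\item[(iii)] If $\theta=0$ and $r=2$, then
\[
T_n/A_n-b_n\Rightarrow\mathcal{S}_1+2\sqrt q\,\mathcal{N}-2q\gamma^{d-1}.
\]
\item[(iv)] If $\theta=0$ and $r\ge3$, then $T_n/A_n-b_n\Rightarrow\mathcal{S}_1$.
\item[(v)] If $\theta<0$ and $r=1$, then, with $y=(y_2,\dots,y_d)$,
\[
\lambda^\theta T_n\Rightarrow\int_0^\infty\!\!\int_{(0,1]^{d-1}}\{\Pi_\gamma(z,y)-z|y|\}^2\,z^{2\nu_1}\prod_{j\ge2}y_j^{2\nu_j}\,dy\,dz,
\]
and the integral is almost surely finite.
\item[(vi)] If $\theta<0$ and $r\ge2$, then $\lambda^\theta T_n/A_n\Rightarrow\mathcal{S}_\alpha$.
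\end{description}
\end{theorem}

\subsection*{Proof.}
Below, $n$ is large, and $C$ denotes constants that do not depend on $n$, $x$ or $\varepsilon$. Put $\Delta(x):=1\wedge\max_j(kx_j)^{-1}$.

\step{Step 1. Three integrals.}
Consider a measure $\pi(dx)=\prod_jx_j^{\beta_j-1}dx_j$ on $I$ with all $\beta_j\ge0$, exactly $p\ge1$ of them being zero. Its image under $x\mapsto-\log|x|$ is the convolution of $\ind\{s>0\}s^{p-1}ds/(p-1)!$ with the law of a sum of independent exponential variables, multiplied by $\prod_{\beta_j>0}\beta_j^{-1}$. Therefore, for $f\ge0$,
\begin{equation}\label{int1}
\int_If(m)\,d\pi\le C\int_0^\lambda f(z)\log^{p-1}(\lambda/z)\,\frac{dz}z .
\end{equation}
Lowering an exponent increases $\pi$, so (\ref{int1}) also holds when fewer than $p$ exponents vanish. If exactly one vanishes, the same description gives, for $0<\varepsilon\le1/2$,
\begin{equation}\label{int2}
\pi(m\ge\varepsilon)=\log(\lambda/\varepsilon)\prod_{\beta_j>0}\beta_j^{-1}+O(1).
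\end{equation}
Next, note that $\mu_0(dx)\le dx/|x|$ and $k\ge\lambda$. Given $z=\lambda x_j\ge\varepsilon$, the condition $m\ge\varepsilon$ confines the other coordinates to a set of Haar measure $\log^{d-1}(z/\varepsilon)/(d-1)!$. Summing over $j$, we get
\begin{equation}\label{int3}
\int_{m\ge\varepsilon}\Delta^{1/4}d\mu_0\le C\int_\varepsilon^\infty(1\wedge z^{-1/4})\log^{d-1}(z/\varepsilon)\frac{dz}z\le C\log^d(1/\varepsilon).
\end{equation}

\step{Step 2. Removing the ranks.}
We claim that, at every $x\in I$,
\begin{equation}\label{lin}
\E(Z-\widetilde Z)^2\le C\Delta^{1/2},\qquad \E Z^2\le C,\qquad \E|Z^2-\widetilde Z^2|\le C\Delta^{1/4}.
\end{equation}
Since $\E\widetilde Z^2\le1$, only the first bound needs proof. Put $u=tx$,
\[
\chi_{ij}=\ind\{U_{ij}\le u_j\}-u_j,\qquad \widehat\chi_{ij}=\ind\{R_{ij}\le nu_j\}-u_j .
\]
Expanding products over the subsets $S$ of $\{1,\dots,d\}$, we have
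\[
M-m=\sum_{S\ne\emptyset}\prod_{j\notin S}u_j\sum_i\prod_{j\in S}\widehat\chi_{ij},\qquad
\sum_ig_u(U_i)=\sum_{\#S\ge2}\prod_{j\notin S}u_j\sum_i\prod_{j\in S}\chi_{ij}.
\]
The term $S=\{j\}$ equals $(\lfloor nu_j\rfloor-nu_j)|u|/u_j$. Its square is at most $m(1\wedge nu_j)^2/(nu_j)\le m\Delta$.

For $\#S\ge2$, the difference of the two inner sums telescopes into $\#S$ sums of the form $\Sigma=\sum_i\prod_{j\in S}\xi_{ij}$. Each column $\xi_{\cdot j}$ is $\chi_{\cdot j}$, $\widehat\chi_{\cdot j}$ or $\widehat\chi_{\cdot j}-\chi_{\cdot j}$, and the third kind occurs exactly once. The columns are independent and each is exchangeable, so
\[
\E\Sigma^2=n\prod_{j\in S}\E\xi_{1j}^2+n(n-1)\prod_{j\in S}\E\xi_{1j}\xi_{2j}.
\]
For all three kinds, $\E\xi_{1j}^2\le2u_j$ and $\E(\sum_i\xi_{ij})^2\le2nu_j$. It follows that $|\E\xi_{1j}\xi_{2j}|\le2u_j/(n-1)$.

The sets $\{i:U_{ij}\le u_j\}$ and $\{i:R_{ij}\le nu_j\}$ are nested. For the third kind we thus have $\sum_i\xi_{ij}^2=|\sum_i\xi_{ij}|$, so that $n\E\xi_{1j}^2\le(2nu_j)^{1/2}$ and $\E\xi_{1j}^2\le2u_j\Delta^{1/2}$. As $\#S\ge2$ and $\Delta\ge1/n$, we obtain $\E\Sigma^2\le Cn\Delta^{1/2}\prod_{j\in S}u_j$. Multiplying by $\prod_{j\notin S}u_j^2$ and dividing by $m=n|u|$ proves (\ref{lin}).

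\step{Step 3. Proof of (i).}
Here $\mu$ is finite and $k\to\infty$. By (\ref{lin}) and dominated convergence, $\E\|Z-\widetilde Z\|^2\to0$, where $\|\cdot\|$ is the norm of $L^2(\mu)$. Choose an orthonormal basis $(f_l)$ consisting of bounded functions with compact support in $I$. Each $\langle\widetilde Z,f_l\rangle$ is a sum of i.i.d.\ centered variables that are uniformly $O(\lambda^{-1/2})$, and $K_t\to K_\gamma$ uniformly. By Lindeberg's theorem these coordinates converge jointly to those of $\mathbb{Z}_\gamma$.

Their variances also converge, and $\E\|\widetilde Z\|^2\to\E\|\mathbb{Z}_\gamma\|^2<\infty$. Hence $\limsup_n\sum_{l>l_0}\E\langle\widetilde Z,f_l\rangle^2\to0$ as $l_0\to\infty$. Thus $Z\Rightarrow\mathbb{Z}_\gamma$ in $L^2(\mu)$, which gives (i).

\step{Step 4. The sparse region.}
From now on $\theta\le0$. Put $W(y):=\prod_jw_j(y_j)$ on $I$, and $W:=0$ elsewhere on $(0,\infty)^d$. Then
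\begin{equation}\label{W}
\int_{x\in I,\ x\ge y}m^{\theta-1}d\mu_0=\lambda^{-1/\alpha}W(y).
\end{equation}
We claim that, for $1/\lambda\le\varepsilon\le1/2$ and for both $H=Z^2$ and $H=N/m$,
\begin{equation}\label{sparse}
\E\left[1\wedge\frac1{A_n}\int_{m<\varepsilon}Hm^\theta d\mu_0\right]\le C\left\{(\varepsilon L^{r-1})^{1/2}+\varepsilon^{1+\theta}\right\}.
\end{equation}
We have $Z^2\le M/m+M(M-1)/m+m$ and, with $n_j=\lfloor kx_j\rfloor$,
\[
\E M(M-1)=n(n-1)\prod_j\frac{n_j(n_j-1)}{n(n-1)}\le m^2 .
\]
By (\ref{int1}), the terms $M(M-1)/m$ and $m$ contribute at most $C\varepsilon^{1+\theta}L^{r-1}\le C\varepsilon^{1+\theta}A_n$ to the mean of the integral.

By (\ref{W}), the terms $M/m$ and $N/m$ contribute at most $\sum_if(R_i/k)$ and $\sum_if(U_i/t)$ respectively, where $f=\lambda^{-1/\alpha}W\ind\{m<\varepsilon\}$. The function $f$ is nonincreasing in each coordinate, and $R_i/k$ has the law of $\lceil nU_i\rceil/k\ge U_i/t$. Since $z\mapsto1\wedge z$ is subadditive and bounded by $z^{\alpha/2}$, either sum contributes to the left side of (\ref{sparse}) at most
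\[
\lambda\int_I(f/A_n)^{\alpha/2}dy\le CL^{-(r-1)/2}\int_{m<\varepsilon}m^{1/2}\prod_{j>r}y_j^{\delta_0\alpha/2}\,\frac{dy}{|y|}\le C(\varepsilon L^{r-1})^{1/2}.
\]
Here we used (\ref{wbound}) and then (\ref{int1}). This proves (\ref{sparse}).

\step{Step 5. Proof of (v).}
In the variables $z=\lambda x_1$ and $y=(x_2,\dots,x_d)$, the quantity $\lambda^\theta T_n$ is the integral in (v), restricted to $z\le\lambda$, with $\Pi_\gamma$ replaced by the process of the points
\[
P_{ni}=(t^{d-1}R_{i1},R_{i2}/k,\dots,R_{id}/k).
\]
Relabel the sample so that $R_{i1}=i$. The vectors $V_i=(U_{i2},\dots,U_{id})$ remain independent and uniform. The process of the points $(it^{d-1},V_i/t)$ converges in law to $\Pi_\gamma$, for the vague topology on $[0,\infty)^d$. This is immediate if $\gamma>0$, and is the Poisson limit theorem if $\gamma=0$.

For $j\ge2$, the nondecreasing map $s\mapsto k^{-1}\#\{i:U_{ij}\le ts\}$ on $[0,1/t]$ sends $U_{ij}/t$ to $R_{ij}/k$. It has mean $s$ and variance at most $s/k$, so it approaches the identity in probability, uniformly on bounded sets. Hence the process of the $P_{ni}$ also converges to $\Pi_\gamma$. The weight is bounded on the compact set $\{z|y|\ge\varepsilon,\ z\le z_0\}$, so the integrals over this set converge in law.

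By (\ref{sparse}) with $r=1$, the integral over $\{z|y|<\varepsilon\}$ is small in probability when $\varepsilon$ is small, uniformly in large $n$. By (\ref{lin}), the integral over $\{z|y|\ge\varepsilon,\ z>z_0\}$ has mean at most
\[
C\int_{z|y|\ge\varepsilon,\ z>z_0}z^{\theta-1}\prod_{j\ge2}y_j^{\theta_j-1}\,dy\,dz .
\]
For $z_0=0$ this last integral equals $(-\theta)^{-1}\varepsilon^\theta\prod_{j\ge2}(\theta_j-\theta)^{-1}<\infty$, so it tends to $0$ as $z_0\to\infty$.

Thus $\lambda^\theta T_n$ is tight. The limits of the truncated integrals therefore form a tight family, and the integral in (v) is finite by monotone convergence. Letting $n\to\infty$, then $z_0\to\infty$, then $\varepsilon\to0$ proves (v).

\step{Step 6. Reduction in the remaining cases.}
Take $\varepsilon:=L^{1-r}/\log L$ and $B:=\{x\in I:m\ge\varepsilon\}$. Recalling (\ref{W}), define, for $G\subset B$,
\[
D_n:=\int_I\frac Nm\,m^\theta d\mu_0=\lambda^{-1/\alpha}\sum_iW(U_i/t),
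\]
\[
Q_n(G):=\int_GYm^\theta d\mu_0,\qquad J_n:=\int_B\{1-\psi(tx)\}m^\theta d\mu_0 .
\]
By orthogonality, $\|g_u-\ind_{[0,u]}\|_2^2=|u|\{1-\psi(u)\}$. Also $\|g_u+\ind_{[0,u]}\|_2^2\le4|u|$. Hence $\E|e_u(U_1)|\le2|u|\{1-\psi(u)\}^{1/2}$. As $e_u$ is uniformly bounded, the first and second moments give
\[
\E|\mathcal{E}(x)|\le C\{1-\psi(tx)\}^{1/4}(1\wedge m^{-1/2}).
\]
Now $1-\psi(tx)\le\sum_j|x|/x_j$. For $\beta>0$, the measure $(|x|/x_j)^\beta\mu_0(dx)$ is of the type considered in Step 1, with at most one vanishing exponent. So (\ref{int1}) with $p=1$ shows that $\int_B\E|\mathcal{E}|\,m^\theta d\mu_0\le C\varepsilon^\theta\log L$. Together with (\ref{square}), (\ref{int3}), (\ref{lin}) and (\ref{sparse}), this gives
\begin{equation}\label{red}
\lambda^\theta T_n=D_n+Q_n(B)-J_n+o_P(A_n)+O_P(\varepsilon^\theta\log^dL).
\end{equation}

If $\theta<0$, the same use of (\ref{int1}) gives $J_n=O(\varepsilon^\theta)$. If $\theta=0$, write
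\[
1-\psi(tx)=t^{d-1}\sum_j|x|/x_j-(d-1)t^d|x| .
\]
We apply (\ref{int2}) to the terms with $j\le r$. The other terms are $\mu$-integrable. Thus
\begin{equation}\label{J}
J_n=rcq\,t^{d-1}L+O(\log L)\qquad(\theta=0).
\end{equation}

Finally, $Y$ is centered with covariance $2(1-1/n)K_t^2$, and
\begin{equation}\label{Schur}
0\le K_t\le\rho\le1,\qquad\sup_x\int_I\rho(x,y)\,\mu_0(dy)\le4^d .
\end{equation}
Using $2m(x)^\theta m(y)^\theta\le m(x)^{2\theta}+m(y)^{2\theta}$, we deduce that
\begin{equation}\label{varQ}
\E Q_n(G)^2\le C\int_Gm^{2\theta}d\mu_0 .
\end{equation}

\step{Step 7. The diagonal sum; proof of (iv) and (vi).}
Let $r\ge2$, and let $V$ be uniform on $I$. The first order tail of a product such as $W(V)$ is classical \citep{JM}. The centering requires one more term, so we compute the density exactly.

For $j\le r$, (\ref{wbound}) gives $\PP(w_j(V_j)>z)=(1+z/\alpha)^{-\alpha}$. The density of $\log w_j(V_j)$, multiplied by $e^{\alpha s}$, is therefore $\alpha^{\alpha+1}\PP(\eta_j\le s)$, where
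\[
\PP(\eta_j\le s):=(1+\alpha e^{-s})^{-\alpha-1}.
\]
This is $\alpha^{\alpha+1}$ times the convolution of $\ind_{[0,\infty)}$ with the law of $\eta_j$. For $j>r$, let $\eta_j$ have the law of $\log w_j$ under the probability density proportional to $w_j^\alpha$ on $(0,1)$. Take the $\eta_j$ independent and put $\eta=\sum_j\eta_j$. All moments of $\eta$ are finite. Multiplication by $e^{\alpha s}$ commutes with convolution, so $\log W(V)$ has density
\begin{equation}\label{dens}
\kappa\,\alpha^re^{-\alpha s}\,\E(s-\eta)_+^{r-1}.
\end{equation}
In particular, $\PP(W(V)>z)\sim\kappa z^{-\alpha}(\alpha\log z)^{r-1}$ as $z\to\infty$.

Put $\zeta_{ni}=W(U_i/t)/(\lambda^{1/\alpha}A_n)$, so that $D_n/A_n=\sum_i\zeta_{ni}$. Then
\[
n\PP(\zeta_{n1}>y)=\lambda\,\PP\big(W(V)>\lambda^{1/\alpha}A_ny\big)\to y^{-\alpha}.
\]
Karamata's theorem gives the second condition of Fact 1. When $\alpha=1$, (\ref{dens}) yields
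\[
n\E[\zeta_{n1};\zeta_{n1}\le1]=\frac{\kappa}{rA_n}\E(L+\log A_n-\eta)_+^r=\frac Lr+\log A_n-\E\eta+o(1).
\]
For $j\le r$, $\eta_j$ is then distributed as the maximum of two independent standard logistic variables, and has mean $1$. For $j>r$ its mean is $\theta_j\int_0^1w_j\log w_j$. So the last display equals $b_n+o(1)$, and Fact 1 gives
\begin{equation}\label{D}
D_n/A_n\Rightarrow\mathcal{S}_\alpha\quad(\theta<0),\qquad D_n/A_n-b_n\Rightarrow\mathcal{S}_1\quad(\theta=0).
\end{equation}

If $\theta<0$, then $\varepsilon^\theta\le CA_nL^{1-r}\log L$. Moreover $Q_n(B)=O_P(\varepsilon^\theta L^{(r-1)/2})$ by (\ref{varQ}) and (\ref{int1}). All terms on the right of (\ref{red}) other than $D_n$ are thus $o_P(A_n)$, which proves (vi).

If $\theta=0$ and $r\ge3$, then $Q_n(B)=O_P(L^{r/2})$ and $J_n=O(L)$. Both are $o_P(A_n)$, which proves (iv).

\step{Step 8. The off-diagonal sum; proof of (ii).}
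Let $\theta=0$, so that $\mu_0=\mu$, and let $r\le2$. Put $G:=\{m\ge L^9\}$. By (\ref{int1}), $\mu(G)=O(L^r)$ and $\mu(B\setminus G)=O(L^{r-1}\log L)$. Hence (\ref{varQ}) gives $Q_n(B)=Q_n(G)+o_P(L^{r/2})$. We have $Q_n(G)=n^{-1}\sum_{i\ne l}h(U_i,U_l)$ with
\[
h(y,z):=\int_G\phi_x(y)\phi_x(z)\,\mu(dx),\qquad\phi_x:=|tx|^{-1/2}g_{tx},
\]
and $s_n^2=\E h_{12}^2=\int_G\int_GK_t^2\,d\mu\,d\mu$.

To evaluate $s_n^2$, let $x',y'$ denote the last $d-r$ coordinates of $x,y$, and let $\mu'$ be the corresponding factor of $\mu$, which is finite. For $j\le r$, substitute $x_j=e^{-La_j}$ and $y_j=x_je^{-z_j}$. The Jacobian contributes a factor $L^r$. The integrand is at most $\exp(-\sum_j|z_j|)$ times the indicator of the simplex $\{a\ge0:\sum_ja_j\le1\}$. For $a$ in the interior of the simplex, both $x$ and $y$ eventually lie in $G$, and their first $r$ coordinates tend to $0$. By dominated convergence,
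\[
\frac{2s_n^2}{L^r}\to\sigma_r^2:=\frac{2^{r+1}}{r!}\iint\frac{|x'\wedge y'|}{|x'\vee y'|}\,\psi\big(0,\gamma(x'\vee y')\big)^2\,\mu'(dx')\mu'(dy')>0,
\]
where $0$ stands for $r$ zeros. Now $\psi(0,u')$ equals $1-|u'|$ if $r=1$, and $1$ if $r=2$. Also
\[
\int_0^1\!\!\int_0^1(x\wedge y)(x\vee y)^{p-1}(xy)^{\theta_j-1}dx\,dy=\frac2{(1+\theta_j)(2\theta_j+p)}.
\]
Therefore $\sigma_1^2=4(v_0-2\gamma^{d-1}v_1+\gamma^{2d-2}v_2)$ and $\sigma_2^2=4v_0=4c^2q$.

We check the condition of Fact 2. For $x\in G$ we have $\E\phi_x^2\le1$ and $\sup\phi_x^2\le CnL^{-9}$, so $\E\phi_x^4\le CnL^{-9}$. Put
\[
\bar h(y):=\{\E h(y,U_1)^2\}^{1/2}\le\int_G|\phi_x(y)|\,\mu(dx).
\]
Since $\mu(G)^4\le CL^8$, Minkowski's inequality gives
\begin{equation}\label{four}
n^{-2}\E h_{12}^4\le CL^{-10},\qquad n^{-1}\E h_{12}^2h_{13}^2=n^{-1}\E\bar h(U_1)^4\le CL^{-1}.
\end{equation}
The expectation $\E h_{12}h_{23}h_{34}h_{41}$ is the integral over $G^4$ of a cyclic product of four kernels $K_t$. By (\ref{Schur}), it is at most $C\mu(G)=o(s_n^4)$. Fact 2 now yields
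\begin{equation}\label{Q}
L^{-r/2}Q_n(B)\Rightarrow\sigma_r\mathcal{N}.
\end{equation}

Suppose that $r=1$. Since $\E|N/m-1|\le2(1\wedge m^{-1/2})$, it follows from (\ref{sparse}), (\ref{int1}) and (\ref{int2}) that
\[
D_n=\mu(B)+O_P(\log L)=cL+O_P(\log L).
\]
Inserting this, (\ref{J}) and (\ref{Q}) in (\ref{red}) proves (ii).

\step{Step 9. Asymptotic independence; proof of (iii).}
Let $\theta=0$ and $r=2$, so that $A_n=cL$. In view of (\ref{red}), (\ref{J}), (\ref{D}) and (\ref{Q}), it remains to show that $\Sigma_n:=D_n/A_n-b_n$ and $Q_n(G)/L$ are asymptotically independent.

Fix $\delta>0$. Let $\Lambda$ be the set of values of $U_i$ for which $\zeta_{ni}>\delta$. Its probability $p_n$ satisfies $np_n\to1/\delta$. Let $\Sigma_{n,\delta}$ be obtained from $\Sigma_n$ by replacing $\sum_i\zeta_{ni}\ind\{\zeta_{ni}\le\delta\}$ with its mean. By Step 7, $\E(\Sigma_n-\Sigma_{n,\delta})^2\le\delta+o(1)$.

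We modify each $U_i$ in two stages, with independent randomization. First, if $U_i\in\Lambda$, replace it by a uniform point of the complement of $\Lambda$. The result is uniform on that complement and independent of $\zeta_{ni}\ind\{\zeta_{ni}>\delta\}$. Second, with probability $p_n$, replace the result by a uniform point of $\Lambda$. This produces a uniform sample $(U_i^*)$ that is independent of $\Sigma_{n,\delta}$. The pairs $(U_i,U_i^*)$ are i.i.d., and $\PP(U_i\ne U_i^*)\le2p_n$.

Let $Q_n^*$ be $Q_n(G)$ computed from the new sample. The difference $Q_n(G)-Q_n^*$ is a degenerate $U$-statistic of the pairs, and its kernel vanishes when neither of the two observations has been changed. By the Cauchy--Schwarz inequality and (\ref{four}),
\begin{align*}
\E(Q_n(G)-Q_n^*)^2&\le8\,\E\big[\bar h(U_1)^2+\bar h(U_1^*)^2;\ U_1\ne U_1^*\big]\\
&\le16\{2p_n\E\bar h(U_1)^4\}^{1/2}\to0 .
\end{align*}
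At any fixed argument, the joint characteristic function of $(\Sigma_n,Q_n(G)/L)$ therefore differs from the product of the marginal ones by $O(\sqrt\delta)+o(1)$. Letting $\delta\to0$ proves (iii), and with it the theorem. \hfill$\Box$

\medskip
In the plane with equal exponents, the stable regimes take a simple form.

\begin{corollary}
Let $d=2$ and $\nu_1=\nu_2=\nu$ in Theorem \ref{thm}, so that $L=\log(k_n^2/n)$.
\begin{description}
\item[(i)] If $\nu=-1$, then {\rm(\ref{headline})} holds.
\item[(ii)] If $-3/2<\nu<-1$ and $a=-2\nu-1$, then $a^2n^{1-a}L^{-a}\,\Omega_n\Rightarrow\mathcal{S}_{1/a}$.
\end{description}
\end{corollary}

\begin{remark}\rm
The proof explains why $r=2$ is special. For $\theta=0$, the region $\{m\ge1\}$ has $\mu$-measure of order $L^r$ and produces Gaussian fluctuations of order $L^{r/2}$. Single observations beyond its boundary produce jumps of order $L^{r-1}$. The two orders agree only when $r=2$.
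\end{remark}

\subsection{Locally independent case}\label{general}

Let $\mathscr{H}_0(s)$ be the set of copulas such that $\mathbb{C}(u)=|u|$ on $([0,s]\cup\{1\})^d$. For $d=2$ this just says that $\mathbb{C}(u)=u_1u_2$ on $[0,s]^2$.

If $\mathbb{C}\in\mathscr{H}_0(s)$, the vector $(U_{ij}\wedge s)_{j\le d}$ has the same distribution function as under independence. We can therefore construct a uniform sample $(U_i^0)$ with
\begin{equation}\label{coupling}
U^0_{ij}\wedge s=U_{ij}\wedge s\qquad\text{for all } i,j.
\end{equation}
A superscript $0$ will refer to this sample. Put $N_j:=\#\{i:U_{ij}<s\}$. In coordinate $j$, the ranks up to $N_j$ are the same in the two samples, so
\begin{equation}\label{agree}
M(x)=M^0(x)\qquad\text{whenever } kx_j\le N_j\text{ for all } j.
\end{equation}
For $ns>k$, Chebyshev's inequality gives $\PP(T_n\ne T_n^0)\le d\,ns/(ns-k)^2$. This proves the following.

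\begin{corollary}\label{buffer}
Suppose that $s_n\le1$ and $(ns_n-k_n)/\sqrt{k_n}\to\infty$. Then Theorem \ref{thm} remains true when the $n$th sample is drawn from an arbitrary copula in $\mathscr{H}_0(s_n)$.
\end{corollary}

\section{Exact asymptotic size of the test of tail independence}\label{size}

We now take the setting of \citet{BZ}: $d=2$, $\nu_1,\nu_2>-1/2$, and the null hypothesis $\mathscr{H}_0(k_n/n)$. Corollary \ref{buffer} does not apply, because about $\sqrt{k_n}$ of the $k_n$ lowest ranks in a margin may belong to observations on which the hypothesis is silent. Let $\xi_1,\xi_2$ be independent standard normal variables, independent of $\mathcal{T}_\gamma$, and put
\begin{equation}\label{Xi}
\Xi:=\frac{(\xi_1)_+^3}{3(2\nu_2+1)}+\frac{(\xi_2)_+^3}{3(2\nu_1+1)} .
\end{equation}

\begin{theorem}\label{thmsize}
Let $d=2$ and $\nu_1,\nu_2>-1/2$. Assume {\rm(H.1)--(H.3)} and $\tau_n:=n/k_n^{3/2}\to\tau\in[0,\infty]$. Then, for every $z>0$ and with the convention $\infty\cdot0=0$,
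\[
\lim_{n\to\infty}\ \sup_{\mathbb{C}\in\mathscr{H}_0(k_n/n)}\PP_{\mathbb{C}}(T_n>z)=\PP(\mathcal{T}_\gamma+\tau\,\Xi>z).
\]
\end{theorem}

\subsection*{Proof.}
The variable $\mathcal{T}_\gamma$ is a nonzero weighted sum of independent $\chi_1^2$ variables, so its distribution function is continuous. Use the coupling (\ref{coupling}) with $s=t$. Put $\xi_{nj}:=(k-N_j)/\sqrt k$, which satisfies $\E\xi_{nj}^2\le1$, and define $\Xi_n$ from these variables as in (\ref{Xi}). Let
\[
p_j(x):=(kx_j-N_j)_+,\qquad \bar x_j:=x_j\wedge(N_j/k),\qquad S:=\{x\in I:p_1+p_2>0\}.
\]

\step{Upper bound.}
There is exactly one observation of each rank in each margin. By (\ref{agree}), both $M(x)$ and $M^0(x)$ therefore lie between $M(\bar x)$ and $M(\bar x)+p_1+p_2$. Hence, in $L^2(\mu)$,
\begin{equation}\label{spill}
\|Z-Z^0\|^2\le\frac1\lambda\int_I(p_1+p_2)^2x_1^{2\nu_1}x_2^{2\nu_2}dx=\tau_n\{\Xi_n+o_P(1)\}.
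\end{equation}
To see the equality, note that $p_j$ vanishes unless $x_j\ge1-O_P(k^{-1/2})$, and that $\int_0^1p_j^2dx_j=\sqrt k\,(\xi_{nj})_+^3/3$. The cross term integrates to $O_P(1)$, and $\sqrt k/\lambda=\tau_n$.

With probability tending to one, $S\subset\{x_1\vee x_2>1-k^{-1/3}\}$. The $\mu$-measure of the latter set tends to $0$, so $\|Z^0\ind_S\|=o_P(1)$ by (\ref{lin}). Since $Z=Z^0$ outside $S$,
\begin{equation}\label{pyth}
\left|T_n-T_n^0-\|Z-Z^0\|^2\right|\le2\|Z^0\ind_S\|\,\|Z-Z^0\|=o_P(1)\,\|Z-Z^0\| .
\end{equation}
The $o_P(1)$ terms in (\ref{spill}) and (\ref{pyth}) depend only on the uniform sample, so these bounds are uniform in $\mathbb{C}$. If $\tau=0$, the theorem follows from Theorem \ref{thm}(i).

Let $\tau>0$, which forces $\gamma=0$. The $\xi_{nj}$ are sums of i.i.d.\ centered terms that are uniformly $O(k^{-1/2})$, and they have variance $1-t\to1$. They are uncorrelated with each other and, by the definition of $g_u$, with $\widetilde Z^0$. Including them in the argument of Step 3, we get
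\[
(T_n^0,\xi_{n1},\xi_{n2})\Rightarrow(\mathcal{T}_0,\xi_1,\xi_2).
\]
If $\tau<\infty$, (\ref{spill}) and (\ref{pyth}) give $T_n\le T_n^0+\tau\Xi_n+o_P(1)$. If $\tau=\infty$, we use that $T_n=T_n^0$ when $\xi_{n1}\vee\xi_{n2}\le0$. In both cases the upper limit of the supremum is at most the value stated.

\step{Lower bound.}
Let $\tau>0$. Put $\ell(u)=t+(1-t)u$ and, for $U_i^0=(u,v)$, define
\[
U_i:=\begin{cases}(u,v),&u<t,\ v<t,\\ (\ell(v),v),&v<t\le u,\\ (u,\ell(u)),&u<t\le v,\\ (\ell(u),\ell(v)),&u\ge t,\ v\ge t.\end{cases}
\]
Each coordinate has density $1$ on $[0,t]$, on $[t,\ell(t)]$ and on $[\ell(t),1]$, and (\ref{coupling}) holds. So the law of $U_i$ is a copula in $\mathscr{H}_0(t)$.

Among the observations with $U_{i1}\ge t$, those with $U_{i2}\le k^{3/4}/n$ have the smallest first coordinates. Their number is $k^{3/4}(1+o_P(1))$, whereas $(k-N_1)_+=O_P(\sqrt k)$. Hence, with probability tending to one, every observation whose first rank lies in $(N_1,k]$ has second rank at most $2k^{3/4}$. The same holds with the margins exchanged. On this event,
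\[
M(x)\ge M(\bar x)+p_1+p_2-1\quad\text{on }\ S':=\{x\in S:\ p_1p_2=0,\ x_1\wedge x_2\ge2k^{-1/4}\}.
\]

The difference $M^0(x)-M^0(\bar x)$ is largest at $x=(1,1)$. The ranks of the uniform sample are independent of $(N_1,N_2)$, so the conditional mean of this largest value is at most $t\sum_j(k-N_j)_+$. As $t\to0$, it is $o_P(\sqrt k)$. Consequently $M-M^0=p_1+p_2+o_P(\sqrt k)$, uniformly on $S'$.

For the measure $x_1^{2\nu_1}x_2^{2\nu_2}dx$, the set $S$ has mass $O_P(k^{-1/2})$ and $S\setminus S'$ has mass $o_P(k^{-1/2})$. Also $\sup(p_1+p_2)=O_P(\sqrt k)$. It follows that $\|Z-Z^0\|^2=\tau_n\{\Xi_n+o_P(1)\}$ for this copula.

If $\tau<\infty$, (\ref{pyth}) gives $T_n=T_n^0+\tau\Xi_n+o_P(1)$. If $\tau=\infty$, it shows that $\PP(T_n\le z,\ \xi_{n1}\vee\xi_{n2}>\delta)\to0$ for each $\delta>0$, while $T_n=T_n^0$ when $\xi_{n1}\vee\xi_{n2}\le0$. In both cases the upper bound is attained in the limit. \hfill$\Box$

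\medskip
Since $\Xi$ is unbounded and vanishes with probability $1/4$, passing to subsequences gives the following.

\begin{corollary}\label{corsize}
Let $d=2$ and $\nu_1,\nu_2>-1/2$, and assume {\rm(H.1)--(H.3)}. Consider the test that rejects $\mathscr{H}_0(k_n/n)$ when $T_n$ exceeds the $(1-p)$-quantile of $\mathcal{T}_\gamma$, where $0<p<1$.
\begin{description}
\item[(i)] Its size tends to $p$ if and only if $k_n/n^{2/3}\to\infty$.
\item[(ii)] Its size tends to $(3+p)/4$ if $k_n/n^{2/3}\to0$.
\end{description}
\end{corollary}

\begin{remark}\rm
The defect is easy to repair. By Corollary \ref{buffer}, the nominal level is restored throughout the range (H.3) if the statistic is computed with $k_n-\sqrt{k_n}\log k_n$ in place of $k_n$.
\end{remark}

\begin{remark}\rm
\citet{BZ} define the empirical copula through the empirical quantile functions. This changes $M$ by at most $d$. When all $\nu_j>-1/2$, it changes $\sqrt{T_n}$ by $O(\lambda^{-1/2})$, so in that range Theorem \ref{thm}(i), Theorem \ref{thmsize} and Corollary \ref{corsize} hold for their statistic as well. When some $\nu_j\le-1/2$, their version of the integral is infinite with positive probability under independence. This is why we have used the rank version.
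\end{remark}

\begin{thebibliography}{}

\bibitem[Berghaus {\em et~al.}(2017)]{BBV}
Berghaus, B., B\"ucher, A., and Volgushev, S. (2017). Weak convergence of the empirical copula process with respect to weighted metrics. {\em Bernoulli}, {\bf 23}, 743--772.

\bibitem[Berghaus and Segers(2018)]{BS}
Berghaus, B. and Segers, J. (2018). Weak convergence of the weighted empirical beta copula process. {\em J. Multivariate Anal.}, {\bf 166}, 266--281.

\bibitem[Blum {\em et~al.}(1961)]{BKR}
Blum, J.~R., Kiefer, J., and Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. {\em Ann. Math. Statist.}, {\bf 32}, 485--498.

\bibitem[Bouzebda and Zari(2011)]{BZ}
Bouzebda, S. and Zari, T. (2011). A strong invariance theorem of the tail empirical copula processes. arXiv:1110.3437.

\bibitem[Cs\"org\H{o} and Horv\'ath(1988)]{CH88}
Cs\"org\H{o}, M. and Horv\'ath, L. (1988). On the distributions of $L_p$ norms of weighted uniform empirical and quantile processes. {\em Ann. Probab.}, {\bf 16}, 142--161.

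\bibitem[Cs\"org\H{o} and Horv\'ath(1990)]{CH90}
Cs\"org\H{o}, M. and Horv\'ath, L. (1990). Asymptotic tail behavior of uniform multivariate empirical processes. {\em Ann. Probab.}, {\bf 18}, 1723--1738.

\bibitem[Cs\"org\H{o} and Horv\'ath(1993)]{CH93}
Cs\"org\H{o}, M. and Horv\'ath, L. (1993). {\em Weighted Approximations in Probability and Statistics}. Wiley, Chichester.

\bibitem[Deheuvels(2007)]{Deh}
Deheuvels, P. (2007). Weighted multivariate tests of independence. {\em Comm. Statist. Theory Methods}, {\bf 36}, 2477--2491.

\bibitem[Deheuvels {\em et~al.}(2006)]{DPY}
Deheuvels, P., Peccati, G., and Yor, M. (2006). On quadratic functionals of the Brownian sheet and related processes. {\em Stochastic Process. Appl.}, {\bf 116}, 493--538.

\bibitem[de~Jong(1987)]{dJ}
de~Jong, P. (1987). A central limit theorem for generalized quadratic forms. {\em Probab. Theory Related Fields}, {\bf 75}, 261--277.

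\bibitem[de~Wet(1980)]{deWet}
de~Wet, T. (1980). Cram\'er--von Mises tests for independence. {\em J. Multivariate Anal.}, {\bf 10}, 38--50.

\bibitem[Einmahl(1996)]{Ein}
Einmahl, J.~H.~J. (1996). Extension to higher dimensions of the Jaeschke--Eicker result on the standardized empirical process. {\em Comm. Statist. Theory Methods}, {\bf 25}, 813--822.

\bibitem[Gnedenko and Kolmogorov(1954)]{GK}
Gnedenko, B.~V. and Kolmogorov, A.~N. (1954). {\em Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley, Cambridge, Mass.

\bibitem[Jessen and Mikosch(2006)]{JM}
Jessen, A.~H. and Mikosch, T. (2006). Regularly varying functions. {\em Publ. Inst. Math. (Beograd)}, {\bf 80}(94), 171--192.

\bibitem[Medovikov(2013)]{Med}
Medovikov, I. (2013). Non-parametric weighted tests for independence based on empirical copula process. arXiv:1310.0847.

\end{thebibliography}
\end{document}
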